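\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Test}{\textsc{Test}}

\title{The Exact Problem-Dependent Regret of Piecewise-Stationary Bandits Is Attainable Without Knowing the Reward Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stationary bandit problem, a consistent policy that knows nothing about the reward distributions must lose an unbounded factor in regret. We show that this price disappears, even from the leading constant, when the environment keeps changing. Suppose that it switches at most $B$ times in $T$ steps within a finite set $\Theta$ of regimes, and let $B$ and $T/B$ tend to infinity. We prove that the optimal regret of a learner who knows $\Theta$ is $(C(\Theta)+o(1))\sqrt{TB}$, and we give a variational formula for $C(\Theta)$. We then construct a single forced exploration algorithm that attains this constant for every $\Theta$. It receives no information about the rewards, which need only have finite means. For the alternatives that appear in the Lai--Robbins bound, we obtain $C(\Theta)^2$ in closed form as a sum over the suboptimal arms. A series from random walk theory takes the place of the Kullback--Leibler divergence.
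\end{abstract}

\section{Introduction}

A learner in a multi-armed bandit problem pulls one of $K$ arms at each step and sees only the reward of that arm. For stationary rewards from a known family, the best problem-dependent regret is a computable constant times $\log T$ (Lai and Robbins 1985; Graves and Lai 1997). Knowledge of the family is essential here. Ashutosh et al.\ (2021) show that a policy that is consistent on all subgaussian problems has super-logarithmic regret. Hadiji and Stoltz (2023) and Genalti and Metelli (2026) establish further costs of an unknown range or moment bound.

In a piecewise-stationary problem, the distributions change at up to $B$ unknown times. Garivier and Moulines (2011) prove that regret of order $\sqrt T$ is then unavoidable, and they obtain $O(\sqrt{TB\log T})$ with a sliding window. Change detection gives bounds of a similar order (Cao et al.\ 2019; Auer, Gajane, and Ortner 2019; Besson et al.\ 2022; Gerogiannis et al.\ 2026). It also handles heavy tails when a moment bound is known (Genalti et al.\ 2025). Baudry, Russac, and Capp\'e (2021) treat an unknown one-parameter exponential family.

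Our starting point is the work of Qi, Guo, and Zhu (2024), who ask how much can be achieved with no distributional input at all. Their algorithm SW-FE alternates greedy pulls with forced pulls scheduled by an input sequence. For subgaussian rewards and fixed $B$, they obtain the asymptotic problem-dependent bound $O(\sqrt{TB}\log T)$.

Two questions remain. What is the piecewise-stationary counterpart of the Lai--Robbins constant? How much of it is lost when the distributions are unknown? We answer both for environments in which finitely many regimes recur in an arbitrary order and at arbitrary times. Table~\ref{tab} compares the guarantees. The earlier bounds do not require finitely many regimes, but none of them identifies a constant.

\begin{table}[ht]
\caption{Problem-dependent bounds for piecewise-stationary bandits, with $T$ and $B$ given.}
\label{tab}
\centering\small
\begin{tabular}{|c|c|c|c|}
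\hline
Algorithm & Rewards & Must be known & Regret\\ \hline
SW-UCB, GLR-klUCB & bounded & the range & $O(\sqrt{TB\log T})$\\ \hline
SW-LB-SDA & exponential family & -- & $O(\sqrt{TB\log T})$\\ \hline
Robust-CPD-UCB & bounded moment & order and bound & $\tilde O(\sqrt{TB})$\\ \hline
SW-FE & subgaussian & -- & $O(\sqrt{TB}\log T)$\\ \hline
This paper & finite means, finite $\Theta$ & -- & $(C(\Theta)+o(1))\sqrt{TB}$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Contributions.} We define a constant $C(\Theta)$ through a sequence of convex programs. No policy can improve on $(C(\Theta)-o(1))\sqrt{TB}$, even if it is told every distribution in $\Theta$.

We give one algorithm, with inputs $K$, $T$ and $B$ only, whose regret is at most $(C(\Theta)+o(1))\sqrt{TB}$ for every $\Theta$. It needs no tail condition and no separation between breakpoints. The result holds whenever $B\to\infty$ and $T/B\to\infty$, however slowly, and it fails for bounded $B$.

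Finally, suppose that any one suboptimal arm $i$, with law $P_i$ and gap $\Delta_i$, may switch to a law $Q_i$ that makes it the best by a margin $\Delta_i'$. We prove that
\[
C(\Theta)^2=\sum_{i}\Delta_i\Delta_i'\,\exp\Big(\sum_{n\ge1}\frac{1-\E_{P_i}[(1-L_{i,n})_+^2]}{n}\Big),
\]
where $L_{i,n}$ is the likelihood ratio of $Q_i$ to $P_i$ on $n$ samples.

\section{Problem Formulation}

\textbf{Regimes.} A regime $\theta=(\nu_\theta^1,\dots,\nu_\theta^K)$ is a list of distributions on $\mathbb R$ with finite means $\mu_\theta(i)$ and a unique optimal arm $a(\theta)$. Its gaps are $\Delta_\theta(i)=\mu_\theta(a(\theta))-\mu_\theta(i)$. The distance between two distributions is the supremum distance between their distribution functions. The distance between two regimes is the maximum of these distances over the arms.

Throughout, $\Theta$ is a finite set of regimes. We write $H(\Theta)$ for the largest of four numbers: $K$, the largest gap, the inverse of the smallest positive gap, and the inverse of the smallest distance between distinct regimes. The last is omitted if $|\Theta|=1$.

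\medskip\noindent\textbf{Piecewise-stationary environments.} An environment is a sequence $\vartheta_1,\dots,\vartheta_T\in\Theta$, fixed in advance, with at most $B$ breakpoints. A breakpoint is a time with $\vartheta_t\ne\vartheta_{t+1}$. Pulling arm $i_t$ at time $t$ yields an independent draw from $\nu^{i_t}_{\vartheta_t}$. For a possibly randomized policy $\pi$, let
\[
R^\pi(\Theta,T,B)=\max_{\vartheta}\ \E\Big[\sum_{t=1}^T\Delta_{\vartheta_t}(i_t)\Big],
\qquad V(\Theta,T,B)=\inf_\pi R^\pi(\Theta,T,B).
\]
The infimum allows $\pi$ to depend on $\Theta$, $T$ and $B$. Put
\[
u=\sqrt{T/B},\qquad\text{so that}\qquad \sqrt{TB}=uB=T/u .
\]
Unless stated otherwise, limits are taken with $\Theta$ fixed, along any sequence with $B\to\infty$ and $u\to\infty$. Constants in $O(\cdot)$ and rates in $o(\cdot)$ may depend on $\Theta$, but not on the environment.

\medskip\noindent\textbf{Hidden changes.} We say that $\theta'$ is \emph{hidden} from $\theta$ if arm $a(\theta)$ has the same law in both regimes. This includes $\theta'=\theta$. A learner who plays $a(\theta)$ soon notices any other change, but can find a hidden change only by pulling arms that it believes to be worse.

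\section{The Cost of Finding a Hidden Change}

We first describe an idealized search, in which one unit of time stands for $u$ steps and pulls take no time. Fix an integer $J$. A \emph{window} has length $J$ and consists of $n=J^2$ \emph{slots} of length $1/J$.

A \emph{plan} $\varphi$ for $\theta$ goes through the slots in order. In each slot it makes any number of pulls, possibly none, of arms other than $a(\theta)$. It may randomize and may use all its earlier observations. If it makes a $J^3$-th pull, it halts there, and we call this an \emph{alarm}.

A \emph{route} from $\theta$ is a sequence $\omega=(\omega_1,\dots,\omega_n)$ of regimes of $\Theta$ hidden from $\theta$. We set $\omega_0=\theta$ and $|\omega|=\#\{s:\omega_s\ne\omega_{s-1}\}$. Under $\omega$, the pulls of slot $s$ are drawn from $\omega_s$. We write $\E_\theta$ for the constant route. The exploration cost and the delay cost of a plan are
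\[
A_\theta(\varphi)=\E_\theta\Big[\sum_{\text{pulls}}\Delta_\theta(\text{arm pulled})\Big],
\qquad
D_\theta(\varphi,\omega)=\frac1J\sum_{s=1}^{n}\Delta_{\omega_s}(a(\theta))\,\PP_\omega(\text{no alarm in slots }1,\dots,s).
\]
Let $\kappa_J(\Theta)$ be the infimum of all $\kappa$ for which there are plans $(\varphi_\theta)_{\theta\in\Theta}$ and a function $h:\Theta\to\mathbb R$ with
\begin{equation}\label{prog}
\begin{aligned}
A_\theta(\varphi_\theta)&\le\kappa J &&\text{for all }\theta,\\
D_\theta(\varphi_\theta,\omega)&\le\kappa|\omega|+h(\theta)-h(\omega_n)&&\text{for all $\theta$ and all routes $\omega$ from $\theta$},\\
h(\theta')-h(\theta)&\le\kappa&&\text{for all }\theta,\theta'.
\end{aligned}
\end{equation}
Thus $\kappa$ is a price paid once per unit of time and once per breakpoint. The potential $h$ accounts for the breakpoints that the environment must spend to return to a regime from which it can do harm. Define
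\[
C(\Theta)=2\sup_J\kappa_J(\Theta).
\]
Restricting a feasible solution shows that $\kappa_J(\Theta')\le\kappa_J(\Theta)$ for $\Theta'\subset\Theta$. If the rewards take finitely many values, plans are mixtures of finitely many decision trees, and \eqref{prog} is a finite linear program.

\section{Unknown Reward Distributions}

\subsection{Forced Exploration}

The algorithm collects a dictionary of the regimes it has met and solves \eqref{prog} for that dictionary. The solution schedules its forced pulls. At all other times it plays greedily for one dictionary entry, called the \emph{base}. We describe it for large $B$ and $u$; for small values it may act arbitrarily. Set
\[
z=\lfloor\log\min(B,u)\rfloor,\qquad \Lambda=\lceil u^{1/4}\rceil,\qquad \ell=\lfloor u/z^2\rfloor,\qquad r=z^2/B .
\]

\noindent\textbf{Periods.} Period $k\ge1$ starts at time $k\ell+U_k$, where the $U_k$ are independent and uniform on $\{0,\dots,\lfloor\ell/2\rfloor\}$. Arm 1 is pulled before the first period.

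\medskip\noindent\textbf{Tests.} Given a set $\mathcal S$ of empirical regimes, $\Test(\mathcal S,m)$ pulls the arms in rounds, once each per round. After round $j=m,\dots,\Lambda$, it \emph{accepts} and stops if the empirical regime of these $j$ rounds is within $m^{-1/4}$ of a member of $\mathcal S$. If this never happens, it \emph{rejects} and returns the empirical regime of the $\Lambda$ rounds.

\medskip\noindent\textbf{Surveys.} The dictionary $\mathcal D$ starts empty. A survey is a call to $\Test(\mathcal D,z)$. If it rejects, the returned regime is a \emph{sighting}. A sighting is added to $\mathcal D$ if it lies within $2\Lambda^{-1/4}$ of an earlier sighting. Requiring two sightings keeps out the mixtures that arise when a survey straddles a breakpoint.

\medskip\noindent\textbf{Planning.} Let $q=\lfloor\log_2z\rfloor$. To \emph{round} a reward, round it down to a multiple of $2^{-q}$ and clip it to $[-2^q,2^q]$. The rounded entries of $\mathcal D$ supply estimated laws, optimal arms and gaps. An entry $e'$ is declared hidden from $e$ if their unrounded laws for arm $a(e)$ are within $z^{-1/4}$. Let $\hat\kappa_J$ be the value of \eqref{prog} for these data. Compute $\hat H$ like $H$, using the estimated gaps and the unrounded distances.

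Let $J_0(H)$ be the least integer such that every $J\ge J_0(H)$ satisfies, with $m=\lceil\sqrt J\rceil$,
\begin{equation}\label{J0}
2m^{-1/4}\le\frac1H,\qquad \frac{H^3(m+1)}{J}+24H^2J\sqrt m\,e^{-\sqrt m/2}\le J^{-1/4}.
\end{equation}
The function $J_0$ is finite and non-decreasing. The algorithm chooses
\begin{equation}\label{select}
J\in\operatorname*{arg\,min}_{J_0(2\hat H)\le J\le z}\ \hat\kappa_J+(1+\hat\kappa_J)J^{-1/4},
\end{equation}
together with optimal plans $\varphi_e$, which it runs on rounded rewards.

A new \emph{stage} begins with the first period after each addition to $\mathcal D$. Within a stage, every $\lfloor z^2/J\rfloor$ consecutive periods form a slot, and every $J^2$ consecutive slots form a window. While $\mathcal D$ or the range in \eqref{select} is empty, the algorithm only surveys and pulls arm 1.

\begin{algorithm}[ht]
\caption{Dictionary-based forced exploration (DFE)}
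\textbf{Input}: $K$, $T$, $B$
\begin{algorithmic}[1]
\FOR{each period}
\STATE With probability $r$, run a survey. If $\mathcal D$ grows, plan again, make the new entry the base $e$, and go to line 14.
\IF{this period opens slot $s$ of a window}
\STATE If $s=1$, set \emph{watch} to false.
\IF{not \emph{watch}}
\STATE Pull $a(e)$ $\Lambda$ times. The \emph{monitor fires} if the empirical law is farther than $z^{-1/4}$ from the law of this arm in $e$.
\STATE Make the pulls that $\varphi_e$ prescribes for slot $s$.
\STATE If the monitor fired, the plan raised its alarm, or $s=J^2$, set \emph{watch} to true.
\ENDIF
\IF{\emph{watch}}
\STATE Run $\Test(\{e\},\lceil\sqrt J\rceil)$. If it rejects, let $e$ be the entry nearest to the returned regime.
\ENDIF
\ENDIF
\STATE Pull the greedy arm $a(e)$ until the period ends.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Related to SW-FE.} The alternation of forced and greedy pulls, and the periodic reset of the exploration schedule, follow Qi, Guo, and Zhu (2024). Their schedule is an input, whereas ours is learned. A plan also reacts to the rewards, so it can abandon an unpromising arm after a single pull.

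\medskip\noindent\textbf{Related to sequential analysis.} Hidden regimes play the role of the confusing parameters in Agrawal, Teneketzis, and Anantharam (1989) and Graves and Lai (1997). Our tests use empirical distribution functions in the spirit of Darling and Robbins (1968). The proof of Theorem~\ref{closed} draws on change detection with costly observations (Assaf 1988; Banerjee and Veeravalli 2012). In particular, pausing for a time set by the undershoot of a likelihood ratio appears in the latter work. The proof also uses the Shiryaev--Roberts statistic and a randomized start, as in Pollak (1985). A series related to ours appears in Lorden (1977).

\subsection{Regret Analysis}

Complete proofs are in the Appendix.

\begin{theorem}\label{upper}
For every finite set $\Theta$ of regimes and every $J\ge J_0(3H(\Theta))$,
\[
\limsup\frac{R^{\mathrm{DFE}}(\Theta,T,B)}{\sqrt{TB}}\le2\kappa_J(\Theta)+2\big(1+\kappa_J(\Theta)\big)J^{-1/4}.
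\]
\end{theorem}

\noindent\textbf{Proof sketch.} Surveys are so rare that they almost never meet a breakpoint. They still discover each regime before it has caused more than $o(uB)$ regret. A window without changes then costs about $\kappa J$, and there are about $T/(Ju)$ windows. A window with $b$ changes costs about $\kappa bu$, up to a difference of potentials that telescopes. The total is about $\kappa(T/u+uB)=2\kappa\sqrt{TB}$.

\subsection{Lower Bounds}

\begin{theorem}\label{lower}
For every finite set $\Theta$ of regimes and every $J$,
\[
\liminf \frac{V(\Theta,T,B)}{\sqrt{TB}}\ge2\kappa_J(\Theta).
\]
\end{theorem}

\noindent\textbf{Proof sketch.} The Lagrange multipliers of \eqref{prog} form a circulation on $\Theta$. We turn it into a slowly moving Markov environment. Within each window, an arbitrary policy acts as a plan, so duality bounds its regret from below.

\medskip The two theorems give the main result.

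\begin{corollary}[No price for unknown distributions]\label{main}
For every finite set $\Theta$ of regimes, $C(\Theta)$ is finite and equals $2\lim_J\kappa_J(\Theta)$. As $B\to\infty$ and $T/B\to\infty$,
\[
\lim\frac{R^{\mathrm{DFE}}(\Theta,T,B)}{\sqrt{TB}}=\lim\frac{V(\Theta,T,B)}{\sqrt{TB}}=C(\Theta).
\]
\end{corollary}

\begin{remark}\label{bounded}
The condition $B\to\infty$ cannot be dropped, by the argument of Garivier and Moulines (2011). Fix $B\ge2$. Let arm 1 always pay 1, and let arm 2 pay 0 in $\theta$ and 2 in $\theta'$. Then $V=0$ for $\{\theta\}$ and $V=O(\sqrt T)$ for $\{\theta,\theta'\}$.

Suppose that a policy has regret $R$ in the constant environment $\theta$. Cut the horizon into $M=\lfloor2R\rfloor+1$ nearly equal intervals. On one of them, arm 2 is never pulled with probability at least $1/2$. Placing $\theta'$ there causes regret at least $\lfloor T/M\rfloor/2$. Hence no policy is within $o(\sqrt T)$ of $V$ for both sets.

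For fixed $B$, running DFE with a slowly growing upper bound on $B$ still gives regret $O(g(T)\sqrt T)$, for any prescribed $g\to\infty$.
\end{remark}

\subsection{A Formula of Lai--Robbins Type}

For distributions $P\ne Q$, let $L$ be the density, with respect to $P$, of the absolutely continuous part of $Q$. Let $L_n=L(X_1)\cdots L(X_n)$, where the $X_j$ are independent with law $P$. Define
\[
\Gamma(P,Q)=\exp\Big(\sum_{n\ge1}\frac{1-\E[(1-L_n)_+^2]}{n}\Big).
\]

\begin{theorem}\label{closed}
Let $\theta_1=(P_1,\dots,P_K)$ have optimal arm 1 and gaps $\Delta_i$. For $i\ge2$, obtain $\theta_i$ from $\theta_1$ by replacing $P_i$ with a law $Q_i$ of mean $\mu_{\theta_1}(1)+\Delta_i'$, where $\Delta_i'>0$. Then
\[
C(\{\theta_1,\dots,\theta_K\})=\Big(\sum_{i=2}^K\Delta_i\,\Delta_i'\,\Gamma(P_i,Q_i)\Big)^{1/2}.
\]
\end{theorem}

\noindent\textbf{Proof sketch.} The optimal plan probes arm $i$ until the likelihood ratio of the probe falls to some value $Z\le1$. It then waits for a time proportional to $1-Z$. The Wiener--Hopf factorization supplies a potential function which shows that no plan does better.

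\begin{corollary}[Bernoulli rewards]\label{bern}
Let arm 1 have mean $1/2$, and for $i\ge2$ let $P_i$ and $Q_i$ be Bernoulli with means $p_i$ and $1-p_i$, where $0<p_i<1/2$. Then $C=\frac12\sqrt{K-1}$, whatever the $p_i$.
\end{corollary}

\section{Conclusion}

For piecewise-stationary bandits with finitely many regimes, the optimal regret has an exact constant in front of $\sqrt{TB}$. Forced exploration attains it with no information about the reward distributions. The changes themselves make this possible, because the cost of discovering a regime is paid once and is spread over many breakpoints.

The result is asymptotic. The convergence we prove is slow, and the linear programs are large, so DFE is not intended as a practical method. Like SW-FE, it takes $T$ and $B$ as inputs. We have not treated infinite sets of regimes or ties for the optimal arm.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
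\item Agrawal, R.; Teneketzis, D.; and Anantharam, V. 1989. Asymptotically efficient adaptive allocation schemes for controlled i.i.d.\ processes: finite parameter space. \emph{IEEE Trans.\ Automatic Control} 34.
\item Ashutosh, K.; Nair, J.; Kagrecha, A.; and Jagannathan, K. 2021. Bandit algorithms: Letting go of logarithmic regret for statistical robustness. \emph{AISTATS}.
\item Assaf, D. 1988. A dynamic sampling approach for detecting a change in distribution. \emph{Ann.\ Statist.} 16.
\item Auer, P.; Gajane, P.; and Ortner, R. 2019. Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}.
\item Banerjee, T.; and Veeravalli, V. V. 2012. Data-efficient quickest change detection with on--off observation control. \emph{Sequential Analysis} 31.
\item Baudry, D.; Russac, Y.; and Capp\'e, O. 2021. On limited-memory subsampling strategies for bandits. \emph{ICML}.
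\item Besson, L.; Kaufmann, E.; Maillard, O.-A.; and Seznec, J. 2022. Efficient change-point detection for tackling piecewise-stationary bandits. \emph{JMLR} 23.
\item Cao, Y.; Wen, Z.; Kveton, B.; and Xie, Y. 2019. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. \emph{AISTATS}.
\item Darling, D. A.; and Robbins, H. 1968. Some nonparametric sequential tests with power one. \emph{PNAS} 61.
\item Feller, W. 1971. \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.
\item Garivier, A.; and Moulines, E. 2011. On upper-confidence bound policies for switching bandit problems. \emph{ALT}.
\item Genalti, G.; Bhatt, S.; Gatti, N.; and Metelli, A. M. 2025. Catoni-style change point detection for regret minimization in non-stationary heavy-tailed bandits. arXiv:2505.20051.
\item Genalti, G.; and Metelli, A. M. 2026. Parameter-free heavy-tailed bandits. arXiv:2607.29460.
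\item Gerogiannis, A.; Huang, Y.-H.; Bose, S.; and Veeravalli, V. V. 2026. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782.
\item Graves, T. L.; and Lai, T. L. 1997. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J.\ Control Optim.} 35.
\item Hadiji, H.; and Stoltz, G. 2023. Adaptation to the range in $K$-armed bandits. \emph{JMLR} 24.
\item Lai, T. L.; and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. \emph{Adv.\ Appl.\ Math.} 6.
\item Lorden, G. 1977. Nearly-optimal sequential tests for finitely many parameter values. \emph{Ann.\ Statist.} 5.
\item Massart, P. 1990. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann.\ Probab.} 18.
\item Pollak, M. 1985. Optimal detection of a change in distribution. \emph{Ann.\ Statist.} 13.
\item Qi, H.; Guo, F.; and Zhu, L. 2024. Forced exploration in bandit problems. \emph{AAAI}. arXiv:2312.07285.
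\end{list}}

\appendix
\section*{Appendix}

We begin with the lemmas. Statements about DFE are understood to hold once $B$ and $u$ are large enough in terms of $\Theta$. Since $z\le\log B$ and $z\le\log u$, every power of $z$ is negligible against every positive power of $B$ or $u$. In particular, lines 2--13 take at most $4K\Lambda\le\ell/2$ steps.

We use the following inequality of Massart (1990). The empirical law of $j$ independent samples is at distance $x$ or more from the true law with probability at most $2e^{-2jx^2}$. Call a sample of $\Lambda$ rounds, or of $\Lambda$ pulls of one arm, \emph{accurate} if it is within $\Lambda^{-1/4}$ of the truth. Under a constant regime, it is inaccurate with probability at most $2Ke^{-2\sqrt\Lambda}$.

\begin{lemma}\label{test}
Run $\Test(\mathcal S,m)$ under a constant regime $\theta$. Put $\epsilon=m^{-1/4}$ and $\eta_m=8K\sqrt m\,e^{-\sqrt m/2}$. If some member of $\mathcal S$ is within $\epsilon/2$ of $\theta$, the expected number of rounds is at most $m+\eta_m$. If all members are at distance at least $3\epsilon/2$, the test accepts with probability at most $\eta_m$.
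\end{lemma}
\begin{proof}
Let $j\ge m$. Continuing after round $j$ in the first case, or accepting at round $j$ in the second, requires the empirical regime to be at least $\epsilon/2$ away from $\theta$. These events have total probability at most $\sum_{j\ge m}2Ke^{-j\epsilon^2/2}\le\eta_m$.
\end{proof}

The dictionary is \emph{faithful} if its entries are within $3\Lambda^{-1/4}$ of distinct members of $\Theta$. We then identify it with a subset $\Theta'\subset\Theta$. A period is \emph{dirty} if the regime is not constant on its first $4K\Lambda$ steps, and \emph{clean} otherwise. It is \emph{irregular} if it is dirty or if its initial regime is not yet in the dictionary.

Let $\mathcal G$ be generated by the $U_k$, the survey coins and the rewards seen in surveys. Surveys come first in their periods and use no other data. Therefore $\mathcal G$ determines all dictionaries, stages, windows and plans. Given $\mathcal G$, the rewards at all other steps are independent and have their original laws.

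\begin{lemma}\label{dict}
There is an event $E\in\mathcal G$ with $\PP(E^c)=o(1/u)$ on which the dictionary is always faithful. Let $I$ be the number of irregular periods, and let $N$ be the number of survey pulls in the other periods. Then $\E[I\mathbf 1_E]=O(B/z^2)$ and $\E[N\mathbf 1_E]=O(z^5u)$.
\end{lemma}
\begin{proof}
Let $E$ be the event that at most one dirty period is surveyed and that every sighting made in a clean period is accurate.

The first $4K\Lambda$ steps of period $k$ lie in $[k\ell,(k+1)\ell)$. A given breakpoint can therefore make only one period dirty, and it does so with probability at most $8K\Lambda/\ell$. So the expected number of dirty periods is $O(Bz^2u^{-3/4})$. Different periods are dirty and surveyed independently. Hence two dirty periods are surveyed with probability $O((rBz^2u^{-3/4})^2)=o(1/u)$. The expected number of surveys is at most $rT/\ell=O(z^4u)$, so an inaccurate clean sighting also has probability $o(1/u)$.

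Suppose that $E$ has not yet been violated and that an entry is added. One of the two matching sightings is clean and accurate, so the entry is within $3\Lambda^{-1/4}$ of a member of $\Theta$. Its survey rejected, so it is farther than $z^{-1/4}>6\Lambda^{-1/4}$ from all older entries. It therefore represents a new member, and the dictionary remains faithful.

Now consider a clean period before which $E$ has not been violated. If its regime is not in the dictionary, Lemma~\ref{test} shows that it produces a sighting with conditional probability at least $r/2$. There are at most $2|\Theta|+1$ such sightings in all, because the second accurate sighting of a regime is added to the dictionary. The expected number of such periods is thus $O(1/r)=O(B/z^2)$. Together with the count of dirty periods, this bounds $I$. If the regime is in the dictionary, a survey takes at most $z+1$ rounds in expectation, which bounds $N$.
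\end{proof}

\begin{lemma}\label{plans}
Fix $J_*\ge J_0(3H(\Theta))$ and put $\kappa^+=\kappa_{J_*}(\Theta)+(1+\kappa_{J_*}(\Theta))J_*^{-1/4}$. Uniformly over nonempty faithful dictionaries $\Theta'$, the chosen $J$ is at least $J_0(H(\Theta'))$. Moreover, the chosen plans satisfy \eqref{prog} for the true regimes $\Theta'$, with some $h$ and some $\kappa$ such that
\[
\kappa+(1+\kappa)J^{-1/4}\le\kappa^++o(1).
\]
\end{lemma}
\begin{proof}
The mean of a rounded entry is within $6z\Lambda^{-1/4}$ of the mean of the rounded true law. The latter tends to the true mean by dominated convergence. So the estimated optimal arms are correct, and the positive gaps are estimated within a factor $1+o(1)$.

Equal laws give estimates within $6\Lambda^{-1/4}$ of each other, while unequal laws in $\Theta$ are a fixed distance apart. So the estimated hidden relation is correct. Also $\hat H=H(\Theta')+o(1)$, which gives $H(\Theta')\le2\hat H\le3H(\Theta)$. This proves the first claim and shows that $J_*$ is in the range of \eqref{select}.

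Next we need a perturbation bound. Suppose that each reward law moves by at most $\delta$ in total variation. A plan makes at most $J^3$ pulls, so the law of its run moves by at most $J^3\delta$. Hence $A/J$ and $D$ change by $O(J^5\delta)$. The constant route has $D=0$, and every other route has $|\omega|\ge1$. Feasible plans therefore stay feasible if $\kappa$ is raised by $O(J^5\delta)$. If the gaps also grow by a factor of at most $1+\delta'$, it suffices to multiply $\kappa$ and $h$ by $1+\delta'$.

Rounded rewards take at most $2z^2+1$ values. So the rounded entries and the rounded true laws differ by $\delta=O(z^2\Lambda^{-1/4})$. Since $J\le z$, the chosen plans are feasible for $\Theta'$ with $\kappa=(1+o(1))\hat\kappa_J+o(1)$.

By \eqref{select}, it remains to show that $\hat\kappa_{J_*}\le\kappa_{J_*}(\Theta)+o(1)$. Let $M$ be the average of all reward laws in $\Theta$. Given a rounded reward, draw a new reward from $M$ conditioned on having that rounded value, or arbitrarily if that value is $M$-null. If the original law is $\nu$, the new law has $M$-density $\E_M[d\nu/dM\mid\text{rounded value}]$. The rounding partitions are nested and generate the Borel sets. By martingale convergence, the new law tends to $\nu$ in total variation. Thus any plan for $\Theta'$ can be run on the rounded entries with $\delta=o(1)$. As $J_*$ is fixed, the perturbation bound gives $\hat\kappa_{J_*}\le\kappa_{J_*}(\Theta')+o(1)\le\kappa_{J_*}(\Theta)+o(1)$.
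\end{proof}

For the next lemma, condition on $\mathcal G$, assume $E$, and fix a stage with a nonempty dictionary $\Theta'$. Take $J,\kappa,h$ from Lemma~\ref{plans}, and put $H=H(\Theta')$, $m=\lceil\sqrt J\rceil$ and $\eta=\eta_m$. Every slot has between $(1-o(1))u/J$ and $\bar u/J$ steps, where $\bar u=(1+1/z)u$.

A window is \emph{good} if it is complete, it is not the first of its stage, and neither it nor its predecessor contains an irregular period. For a good window, let $\xi_1,\dots,\xi_n$ be the regimes at the starts of its slots, and let $\xi_0$ be the regime at the start of the preceding slot. Put $b=\#\{s:\xi_s\ne\xi_{s-1}\}$. The window \emph{starts right} if its initial base is $\xi_0$, and \emph{ends right} if its final base is $\xi_n$. Its \emph{loss} is the regret of its non-survey pulls, computed as if the regime were $\xi_s$ throughout slot $s$.

\begin{lemma}\label{window}
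Let $\zeta=4Kz^2e^{-2\sqrt\Lambda}$. Given $\mathcal G$ and the past, a good window satisfies the following.
\begin{enumerate}
\item Its loss is at most $HJ\bar u$, and it ends wrong with probability at most $\eta+\zeta$.
\item If it starts right and $b=0$, it ends wrong with probability at most $\zeta$, and its expected loss is at most $\kappa J+(1+\kappa)H^3(m+1)+o(1)$.
\item If it starts right and $b\ge1$, its expected loss is at most $\bar u\,(\kappa b+h(\xi_0)-h(\xi_n)+HJ\eta+o(1))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Outside an event of probability at most $\zeta$, all monitor samples and all regimes returned in line 11 are accurate. That event contributes $o(1)$ to the expected loss. Outside it, the monitor fires exactly when $\xi_s$ is not hidden from the base, and every rejection sets the base to $\xi_s$. By \eqref{J0} and Lemma~\ref{test}, a test accepts a wrong base with probability at most $\eta$. The last slot always contains a test, which proves the first claim.

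In the second case, the base stays right outside the exceptional event, so only the plan and the tests cause loss. The plan costs at most $\kappa J$. An alarm requires $J^3$ pulls of cost at least $1/H$ each, so it has probability at most $\kappa H/J^2$. The expected number of tests is therefore at most $1+\kappa H$. By Lemma~\ref{test}, each costs at most $H^2(m+1)$ in expectation.

In the third case, lines 6--11 make $O(z^2\Lambda)=o(u)$ pulls in the whole window. Greedy pulls in watched slots cost at most $HJ\bar u\eta$ in expectation. For the unwatched slots, let $s_*$ be the first slot whose regime is not hidden from $\xi_0$, if there is one. All slots from $s_*$ on are watched. Let $\omega$ be the route from $\xi_0$ that follows $\xi$ before $s_*$ and then stays constant. If there is no $s_*$, let $\omega=\xi$.

A slot is unwatched only if the plan has raised no alarm up to and including that slot. So greedy pulls in unwatched slots cost at most
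\[
\bar u\,D_{\xi_0}(\varphi_{\xi_0},\omega)\le\bar u\big(\kappa|\omega|+h(\xi_0)-h(\omega_n)\big)\le\bar u\big(\kappa b+h(\xi_0)-h(\xi_n)\big).
\]
If $s_*$ exists, the last step uses $b\ge|\omega|+1$ and $h(\xi_n)-h(\omega_n)\le\kappa$. Otherwise it is an equality.
\end{proof}

The last lemma states the duality relation, the Spitzer--Baxter identities and the Wiener--Hopf factorization for the random walk $\log L_n$. If $L$ can vanish, they follow from the generating function versions, evaluated at $\PP(L>0)$. The series converge because $\E\min(1,L_n)\le(\E\sqrt L)^n$ and $\E\sqrt L<1$.

\begin{lemma}[Feller 1971, Chapters XII and XVIII]\label{walk}
For $P\ne Q$, let $\tau=\min\{n\ge1:L_n\le1\}$, $Z=L_\tau$ and $\tau'=\min\{n\ge1:L_n>1\}$. Then, for $k=1,2$,
\[
\E\tau=\frac1{\PP(\tau'=\infty)}=\exp\Big(\sum_{n\ge1}\frac{\PP(L_n>1)}n\Big),\qquad
1-\E Z^k=\exp\Big(-\sum_{n\ge1}\frac{\E[L_n^k;L_n\le1]}n\Big).
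\]
If $w$ is measurable on $[0,\infty)$, $|w(x)|$ is at most a constant times $x$, and $v(x)=w(x)-\E w(xZ)$, then
\[
w(x)-\E w(xL_1)=v(x)-\E[v(xL_{\tau'});\tau'<\infty].
\]
\end{lemma}

Put $e_k=1-\E Z^k>0$. Multiplying the identities gives
\begin{equation}\label{gamma}
\Gamma(P,Q)=\E\tau\cdot e_2/e_1^2 .
\end{equation}

\section*{Proof of Theorem \ref{upper}}

Write $J_*$ for the integer in the statement, and define $\kappa^+$ as in Lemma~\ref{plans}. Three contributions to the regret are negligible.
\begin{itemize}
\item The event $E^c$ contributes $o(T/u)=o(uB)$.
\item Surveys in periods that are not irregular contribute $O(z^5u)=o(uB)$.
\item Replacing the true regime by the regime at the start of the current period changes the regret by $O(\ell B)=o(uB)$. The steps before the first period cost $O(\ell)$.
\end{itemize}
Now condition on $\mathcal G$ and assume $E$. There are at most $|\Theta|+1$ stages. While the dictionary is empty, every period is irregular, so this time costs $O(\ell I)$.

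Consider a later stage, with $T'$ steps, $B'$ breakpoints and $I'$ irregular periods. It has $W\le(1+o(1))T'/(Ju)$ good windows. It has $O(I'+1)$ other windows, each of which costs $O(zu)$. In a good window, all periods start in regimes of $\Theta'$. Replacing these by the regimes at the starts of the slots therefore costs at most $H\bar u/J$ per breakpoint. What remains is the loss of the good windows.

Let $y_j$ be the probability that window $j$ ends wrong if it is good, and let $y_j=1$ otherwise. For a good window, Lemma~\ref{window} gives
\[
y_j\le\zeta+\eta\mathbf 1\{b\ge1\}+\eta\,y_{j-1}.
\]
Since $\eta\le1/2$ by \eqref{J0}, we get $\sum_jy_j\le2\eta B'+2\zeta W+O(I'+1)$. Good windows that start wrong therefore cost at most
\[
2HJ\eta\,\bar uB'+o(T'/u)+O(zu)(I'+1).
\]

For good windows that start right we use the last two claims of Lemma~\ref{window}. Both bounds are nonnegative, so we may sum them over all good windows. The values of $b$ add up to at most $B'$. The potentials telescope along each maximal run of good windows, leaving at most $\kappa\bar u=O(u)$ per run, and there are $O(I'+1)$ runs. The stage thus costs at most
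\[
\frac{T'}u\Big(\kappa+(1+\kappa)\frac{H^3(m+1)}J+o(1)\Big)+uB'\Big(\kappa+\frac HJ+3HJ\eta+o(1)\Big)+O(zu)(I'+1).
\]
By \eqref{J0}, the inequality $K\le H$ and Lemma~\ref{plans}, both brackets are at most $\kappa^++o(1)$. We sum over the stages and apply Lemma~\ref{dict}:
\[
R^{\mathrm{DFE}}\le(\kappa^++o(1))\Big(\frac Tu+uB\Big)+O(zu)\Big(\frac B{z^2}+1\Big)=(2\kappa^++o(1))\sqrt{TB}.\qquad\square
\]

\section*{Proof of Theorem \ref{lower}}

The case $|\Theta|=1$ is trivial, so assume $|\Theta|\ge2$.

\medskip\noindent\textbf{Duality.} Plans can be mixed, so for each $\theta$ the vectors $(A_\theta(\varphi),(D_\theta(\varphi,\omega))_\omega)$ form a convex subset of a finite-dimensional space. Drop from \eqref{prog} the redundant constraints with a constant route or with $\theta'=\theta$. The remaining constraints hold strictly for $h=0$ and large $\kappa$. By Slater's theorem, there are nonnegative optimal multipliers $p_\theta$, $\rho(\theta,\omega)$ and $\sigma(\theta,\theta')$ for the three families of constraints, the first being written as $A_\theta/J\le\kappa$. Put
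\[
\alpha=\sum_\theta p_\theta,\qquad\beta=\sum_{\theta,\omega}\rho(\theta,\omega)|\omega|+\sum_{\theta\ne\theta'}\sigma(\theta,\theta').
\]
The coefficients of $\kappa$ and $h$ in the Lagrangian must vanish. The first condition gives $\alpha+\beta=1$. The second says that the flow sending mass $\rho(\theta,\omega)$ from $\theta$ to $\omega_n$, and mass $\sigma(\theta,\theta')$ from $\theta$ to $\theta'$, is conserved at every regime. Finally,
\begin{equation}\label{dual}
\sum_\theta f_\theta\ge\kappa_J(\Theta),\qquad\text{where}\quad f_\theta=\inf_\varphi\Big[\frac{p_\theta A_\theta(\varphi)}J+\sum_\omega\rho(\theta,\omega)D_\theta(\varphi,\omega)\Big].
\end{equation}
Fix $\epsilon>0$. Add the same small constant to every $p_\theta$ and every $\sigma(\theta,\theta')$, so that they are all positive and $\alpha+\beta\le1+\epsilon$. Flow conservation and \eqref{dual} still hold.

\medskip\noindent\textbf{A random environment.} Use slots of $d=\lceil(1+\epsilon)(u/J)\sqrt{\beta/\alpha}\,\rceil$ steps, which gives $W=\lfloor T/(J^2d)\rfloor$ windows. A window that begins in state $\theta$ behaves as follows, independently of the past.
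\begin{itemize}
\item With probability $\rho(\theta,\omega)/(dp_\theta)$, it follows the route $\omega$, and the next state is $\omega_n$. We count $|\omega|$ changes.
\item With probability $\sigma(\theta,\theta')/(dp_\theta)$, it stays at $\theta$, and the next state is $\theta'$. We count one change.
\item Otherwise it stays at $\theta$, and the next state is $\theta$.
\end{itemize}
Call the first two outcomes \emph{moves}. By flow conservation, $p/\alpha$ is stationary for the chain of states, and we start from this law. The expected count of changes is $W\beta/(d\alpha)=(1+o(1))B/(1+\epsilon)^2$.

The count is concentrated. Indeed, the sequence of moves is driven by an irreducible finite chain that does not depend on $d$. Cut it at the moves that end in one fixed state. The resulting cycles are independent and identically distributed. The count in a cycle, and the number of windows in a cycle divided by $d$, have fixed positive means and bounded variances. The number of cycles is of order $B\to\infty$, so Chebyshev's inequality applies. Hence the count exceeds $B-J^2$ with probability $o(1)$.

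We freeze the environment at the first window boundary where the count exceeds $B-J^2$, and in any case after window $W$. It then always has at most $B$ breakpoints.

\medskip\noindent\textbf{Regret of one window.} Fix any policy. Condition on the past and on the state $\theta$ at the start of a window that is not frozen. Arm $a(\theta)$ has the same law under every route from $\theta$, so its rewards act as internal randomness. The first $J^3$ pulls of other arms in this window therefore form a plan $\varphi$.

Under the constant route, the expected regret is at least $A_\theta(\varphi)$. Under $\omega$, every slot that ends before the alarm contains at least $d-J^3$ pulls of $a(\theta)$. The expected regret is then at least $(d-J^3)JD_\theta(\varphi,\omega)$. Averaging over the route, the window costs at least
\[
(1-O(1/d))A_\theta(\varphi)+\sum_\omega\frac{\rho(\theta,\omega)}{dp_\theta}(d-J^3)JD_\theta(\varphi,\omega)\ge(1-o(1))\frac{Jf_\theta}{p_\theta}.
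\]
The right side is bounded, the state of the unfrozen chain has law $p/\alpha$, and freezing has probability $o(1)$. By \eqref{dual}, the total expected regret is at least
\[
W\Big(\frac{J\kappa_J(\Theta)}\alpha-o(1)\Big)=\Big(\frac{\kappa_J(\Theta)}{(1+\epsilon)\sqrt{\alpha\beta}}-o(1)\Big)\frac Tu\ge\Big(\frac{2\kappa_J(\Theta)}{(1+\epsilon)^2}-o(1)\Big)\sqrt{TB}.
\]
The error terms do not depend on the policy. The environment is drawn independently of the policy, so some fixed environment causes at least this regret. Let $\epsilon\to0$. \hfill$\square$

\section*{Proof of Corollary \ref{main}}

Each $\kappa_J$ is finite, as the plan with no pulls shows. Since $V\le R^{\mathrm{DFE}}$, the two theorems give
\[
\sup_{J'}\kappa_{J'}\le\kappa_J+(1+\kappa_J)J^{-1/4}
\]
for all large $J$. So the supremum is finite, and $\kappa_J$ converges to it. Letting $J\to\infty$ in both theorems proves the claim. \hfill$\square$

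\section*{Proof of Theorem \ref{closed}}

Write $\Gamma_i=\Gamma(P_i,Q_i)$ and $\Sigma=\sum_{i\ge2}\Delta_i\Delta_i'\Gamma_i$. Every regime is hidden from $\theta_1$. For $i\ge2$, only $\theta_i$ is hidden from $\theta_i$, so its plan needs no pulls. Whenever an arm $i$ is fixed, the symbols $L,\tau,Z,e_1,e_2$ refer to the pair $(P_i,Q_i)$.

\medskip\noindent\textbf{Upper bound.} Put $\kappa=\sqrt\Sigma/2$. We show that this value is feasible for every $J$.

A \emph{probe} of arm $i$ pulls it until the product of the likelihood ratios in that probe is at most 1. Here $L=\infty$ on a $P_i$-null set carrying the singular part of $Q_i$. If the final product is $Z$, the next probe of this arm comes $\lambda_i(1-Z)$ time units later, where
\[
\lambda_i=\frac{4\kappa e_1}{\Delta_i'e_2}.
\]
The first probe has the delay that makes this renewal process stationary under $P_i$. Different arms are probed independently. Each probe is carried out in the slot that contains its scheduled time. A probe that would never end leads to the alarm. Halting at $J^3$ pulls can only reduce $A$ and $D$, so we ignore all other alarms.

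Under $\theta_1$, arm $i$ is probed $J/(\lambda_ie_1)$ times in expectation. By Wald's identity and \eqref{gamma},
\[
A_{\theta_1}\le J\sum_{i\ge2}\frac{\Delta_i\,\E\tau}{\lambda_ie_1}=\frac{J\Sigma}{4\kappa}=\kappa J.
\]

Under $Q_i$, a change of measure shows that a probe ends with its final product in a set $F$ with probability $\E[Z;Z\in F]$. So the following description is valid for every route. Generate all probes under $\theta_1$, and \emph{mark} each with probability $1-Z$. The alarm comes at the first marked probe of an arm $i$ that occurs while the regime is $\theta_i$.

The marked probes of arm $i$ form a stationary point process. Let $S_i(t)$ be the probability that an interval of length $t$ contains none of them. The integral of $S_i$ is the mean time to the first marked probe. It equals the mean stationary delay plus the mean total pause after the preceding unmarked probes:
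\[
\int_0^\infty S_i=\lambda_i\Big(\frac{\E[(1-Z)^2]}{2e_1}+\frac{\E[Z(1-Z)]}{e_1}\Big)=\frac{\lambda_ie_2}{2e_1}=\frac{2\kappa}{\Delta_i'}.
\]
The function $S_i$ is convex. Indeed, by stationarity, $S_i(t)-S_i(t+\delta)$ is the probability of a mark in $[0,\delta)$ and none in $[-t,0)$, which is non-increasing in $t$. Suppose that $y=S_i(t)>0$, and let $-\gamma<0$ be the right derivative at $t$. Convexity gives $\int_t^\infty S_i\ge y^2/(2\gamma)$ and $\int_0^tS_i\le\gamma^{-1}\int_0^tS_i|S_i'|\le(1-y^2)/(2\gamma)$. Hence
\begin{equation}\label{convex}
\Delta_i'\int_0^tS_i\le2\kappa\,\big(1-S_i(t)^2\big),
\end{equation}
and this is also true when $S_i(t)=0$.

Split a route into maximal constant phases, and consider a maximal run of $j$ consecutive phases other than $\theta_1$. If its $k$-th phase has regime $\theta_i$ and length $t$, put $y_k=S_i(t)$. Put $y_0=1$. Consecutive phases concern different arms, whose marks are independent. By \eqref{convex}, phase $k$ contributes to $D$ at most
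\[
2\kappa\,y_{k-1}(1-y_k^2)\le\kappa\big(y_{k-1}^2+(1-y_k^2)^2\big)\le\kappa\big(1+y_{k-1}^2-y_k^2\big).
\]
The run therefore contributes at most $\kappa(j+1)$. It uses $j+1$ changes if the route then returns to $\theta_1$, and $j$ changes if it ends the route. So \eqref{prog} holds with $h(\theta_1)=\kappa$ and $h(\theta_i)=0$ for $i\ge2$. This proves $C\le\sqrt\Sigma$.

\medskip\noindent\textbf{Lower bound.} Take $\kappa>C/2$, which is feasible for every $J$, and consider a feasible plan for $\theta_1$. In this part, $o(\cdot)$ refers to $J\to\infty$, and expectations are under $\theta_1$. Since $A\le\kappa J$, the alarm has probability $O(J^{-2})$.

Fix $i\ge2$, and let $N_i$ be the expected number of pulls of arm $i$. Let $\omega^s$ be the route that switches to $\theta_i$ at slot $s$ and stays there. By \eqref{prog}, $D(\omega^s)\le2\kappa$. Put $d_i=2\kappa/\Delta_i'$.

Define a statistic $x$ that starts at 0. Until the alarm, it grows by $1/J$ at the start of each slot and is multiplied by the likelihood ratio at each pull of arm $i$. After the alarm it stays fixed. Let $x_s$ be its value after slot $s$, and let $F_s$ be the event that there is no alarm in slots $1,\dots,s$. A change of measure gives $\E[x_s;F_s]\le J^{-1}\sum_{s'\le s}\PP_{\omega^{s'}}(F_s)$. Therefore
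\begin{equation}\label{sr}
\frac1J\sum_{s=1}^n\E[x_s;F_s]\le\frac1J\sum_{s'=1}^n\frac{D(\omega^{s'})}{\Delta_i'}\le Jd_i .
\end{equation}
Also $\E x_n\le J$, because $\E L_1\le1$.

Let $c=2d_ie_1/e_2$, let $Z_1,Z_2,\dots$ be independent copies of $Z$, and define
\[
v(x)=\E\tau\cdot\big(1-(1-x/c)_+^2\big),\qquad w(x)=\sum_{k\ge0}\E\,v(xZ_1\cdots Z_k).
\]
The function $v$ is concave, non-decreasing and at most $\E\tau\cdot\min(1,2x/c)$. Since $\E Z<1$, the function $w$ is concave, non-decreasing and at most a constant times $x$. By dominated convergence, $w(J)=o(J)$. We have $w(x)-\E w(xZ)=v(x)$, so Lemma~\ref{walk} and the monotonicity of $v$ give
\begin{equation}\label{pull}
w(x)-\E w(xL_1)\le v(x)\,\PP(\tau'=\infty)\le1 .
\end{equation}
Differentiating term by term and using $v'(x)\ge(2\E\tau/c)(1-x/c)$ gives
\begin{equation}\label{drift}
w'(x)\ge g_0-g_1x,\qquad\text{where}\quad g_0=\frac{2\E\tau}{ce_1},\quad g_1=\frac{2\E\tau}{c^2e_2}.
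\end{equation}

By \eqref{pull}, each pull of arm $i$ lowers $w(x)$ by at most 1 in conditional expectation. By \eqref{drift}, on $F_{s-1}$ the start of slot $s$ raises it by at least $(g_0-g_1x_{s-1}-g_1/J)/J$. Summing these increments and using \eqref{sr} and Jensen's inequality, we find
\[
o(J)=w(J)\ge\E w(x_n)\ge(1-o(1))g_0J-g_1Jd_i-g_1-N_i .
\]
By \eqref{gamma} and the choice of $c$, we have $g_0-g_1d_i=\Gamma_i/(2d_i)=\Delta_i'\Gamma_i/(4\kappa)$. Hence
\[
\kappa\ge\frac AJ=\sum_{i\ge2}\frac{\Delta_iN_i}J\ge\frac{\Sigma}{4\kappa}-o(1).
\]
Let $J\to\infty$ and then $\kappa\downarrow C/2$. This gives $C\ge\sqrt\Sigma$. \hfill$\square$

\section*{Proof of Corollary \ref{bern}}

Write $p=p_i$ and $\bar p=1-p$. The walk $\log L_n$ has steps $\pm\log(\bar p/p)$ and steps up with probability $p$. If the first step is down, then $\tau=1$ and $Z=p/\bar p$. Otherwise the walk returns to 0 after $1/(\bar p-p)$ further steps on average, and $Z=1$. Thus
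\[
\E\tau=\frac{\bar p}{\bar p-p},\qquad e_1=\bar p-p,\qquad e_2=\frac{\bar p-p}{\bar p}.
\]
By \eqref{gamma}, $\Gamma_i=(\bar p-p)^{-2}$. Since $\Delta_i=\Delta_i'=(\bar p-p)/2$, every term in Theorem~\ref{closed} equals $1/4$. \hfill$\square$

\end{document}
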